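# The Schur complement matrix of a sparse semidefinite program: a polynomial speedup unless the classical cost is almost linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal–dual interior-point methods for semidefinite programming repeatedly form the matrix $B_{ij}=TA_iU\bullet A_j$, where $T$ and $U$ are dense and $A_1,\dots,A_m$ are sparse matrices of order $n$. The formulae of Fujisawa, Kojima and Nakata do this with $d_*$ multiplications, a number determined by the sparsity of the data. Let $S$ be the size of the input and output. We prove that for every $\delta>0$ there is an $\epsilon>0$ such that, for every sparsity pattern, $O(d_*n^{-\epsilon}+n^{\delta}S)$ operations suffice in exact arithmetic. The proof rests on a general theorem. It implies that a polynomial of fixed degree with $N$ terms in $n$ variables can be evaluated at $D$ points in $O(NDn^{-\epsilon}+n^\delta(N+nD))$ operations. The results are asymptotic: $\epsilon$ is very small and the constants are very large.

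*Keywords:* Interior-point methods; Semidefinite programming; Sparsity; Arithmetic complexity

## 1. Introduction

The HRVW/KSH/M direction [6,10,12] and the NT direction [13] are both obtained from a linear system whose coefficient matrix $B$, the Schur complement matrix, is usually dense. Fujisawa, Kojima and Nakata [4] gave three formulae for forming $B$ from sparse data and found the best way to combine them. Their approach is still in use; see, e.g., [7]. For very sparse data with $N$ nonzero elements, it spends a constant number of operations on each *pair* of nonzero elements. The total, of order $N^2$, can be far larger than the input and the output. We ask whether this work is necessary.

Fast matrix multiplication [17,14] helps when the data are dense enough. Alman and Vassilevska Williams [1] recently showed that sparsity and cancellation can also be used together. For $D\le n^{1/18}$, they compute any $n^2/\sqrt D$ entries of the product of an $n\times D$ and a $D\times n$ matrix in $O(n^2/D^{0.063})$ operations. See [9] for a simpler proof, and [19,20,22] for subsequent work on rectangular products. In particular, Theorem 1.3 of [19], stated for Boolean inputs, allows $D$ slightly above $n^{1/2}$ with a preprocessing cost of $n^{2-\sigma}$ for some $\sigma>0$. Such a bound gives nothing once direct evaluation costs less than $n^{2-\sigma}$, which is the case for very sparse semidefinite programs. The fast solvers in [8,21] address the cost of a whole solve rather than the exact computation of $B$.

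We show that the cost of [4] can be reduced by a polynomial factor whenever it exceeds the size of the input and output by a polynomial factor. The excess may have an arbitrarily small exponent, and nothing is assumed about the positions of the nonzero elements.

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, $X\bullet Z=\operatorname{Tr}X^TZ$, and $[n]=\{1,\dots,n\}$. We consider the pair

$$
\begin{array}{ll}
\mathcal P: & \text{minimize } C\bullet X\ \text{ subject to } A_i\bullet X=b_i\ (i\in[m]),\ X\succeq O,\\[2pt]
\mathcal D: & \text{maximize } \sum_i b_iy_i\ \text{ subject to } \sum_i y_iA_i+Z=C,\ Z\succeq O,
\end{array}\tag{1}
$$

with linearly independent $A_i\in\mathcal S^n$, so that $m\le n^2$. If $A_i$ has $f_i$ nonzero elements, we put

$$N=\sum_{i=1}^m f_i,\qquad S=m^2+n^2+N .$$

An *operation* is an exact addition, subtraction or multiplication. Our algorithms are straight-line programs with rational constants. A program may depend on the positions of the nonzero elements, but their values are inputs.

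Section 2 recalls the directions and the counts of [4]. Section 3 states the main theorem and deduces it from a general theorem on sums of products. Section 4 gives examples, and Section 5 contains further remarks. The general theorem is proved in the Appendix.

## 2. Search directions

Let $X,Z\succ O$ be the current iterates. For both directions, elimination of $dX$ and $dZ$ leaves a system $B\,dy=r$ with the symmetric matrix

$$
B_{ij}=TA_iU\bullet A_j=\sum_{\alpha,\beta}\ \sum_{\alpha',\beta'}[A_i]_{\alpha\beta}\,[A_j]_{\alpha'\beta'}\,T_{\alpha\alpha'}U_{\beta\beta'} .\tag{2}
$$

The HRVW/KSH/M direction has $T=X$ and $U=Z^{-1}$. The NT direction has $T=U=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$. From now on $T,U\in\mathcal S^n$ are arbitrary.

Let $F_i=\sum_{j\ge i}f_j$. The three formulae of [4] compute the elements $B_{ij}$ $(j\ge i)$ of row $i$ as follows.

- $\mathcal F_1$ forms all of $TA_iU$. It uses $d_{1i}=nf_i+n^3+F_i$ multiplications.
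- $\mathcal F_2$ forms $A_iU$ and the required entries of $T(A_iU)$. It uses $d_{2i}=nf_i+(n+1)F_i$ multiplications.
- $\mathcal F_3$ sums the nonzero terms of (2). It uses $d_{3i}=(2f_i+1)F_i$ multiplications.

Choosing the cheapest formula for each row costs

$$d_*=\sum_{i=1}^m\min\{d_{1i},d_{2i},d_{3i}\}.\tag{3}$$

By [4, Theorem 1], this is smallest when $f_1\ge\dots\ge f_m$, and we number the constraints in that order. We have set the overhead parameter of [4] equal to 1, the value most favorable to these formulae.

## 3. Computing the Schur complement matrix

For $\mathcal I\subseteq[m]$, let $N_{\mathcal I}=\sum_{i\in\mathcal I}f_i$.

**Theorem 1.** *For every $\delta>0$ there is an $\epsilon>0$ such that the following hold for all $n$, all $m\le n^2$ and all sparsity patterns. The implied constants depend only on $\delta$.*

(i) *For any $\mathcal I,\mathcal J\subseteq[m]$, the block $(B_{ij})_{i\in\mathcal I,\,j\in\mathcal J}$ can be computed in $O(N_{\mathcal I}N_{\mathcal J}\,n^{-\epsilon}+n^\delta S)$ operations.*

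(ii) *The matrix $B$ can be computed in $O(d_*n^{-\epsilon}+n^\delta S)$ operations.*

(iii) *A product $Bv$ can be computed, without forming $B$, in $O(Nn^{1-\epsilon}+n^\delta(N+n^2))$ operations.*

We have $S\ge n^2$ and $d_*=O(N^2)=O(n^8)$. Hence (ii) shows that for every $\delta>0$ there is an $\epsilon'>0$ such that

$$d_*\ge S^{1+\delta}\quad\Longrightarrow\quad B\text{ can be computed in }O(d_*^{\,1-\epsilon'})\text{ operations.}$$

The tool behind Theorem 1 concerns the following sums. Given $X^1,\dots,X^\ell\in\mathbb R^{n\times D}$ and a tuple $u\in[n]^\ell$, let

$$\Phi(u)=\sum_{s=1}^D X^1[u_1,s]\,X^2[u_2,s]\cdots X^\ell[u_\ell,s].\tag{4}$$

For fixed $\ell$, direct evaluation at $N$ tuples takes $O(ND)$ operations. In the next two statements, $n$, $N$ and $D$ are arbitrary positive integers.

**Theorem 2.** *For every integer $\ell\ge1$ and every $\delta>0$ there is an $\epsilon>0$ with the following property. For any list of $N$ tuples in $[n]^\ell$, the values of $\Phi$ at these tuples can be computed in*

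$$O\big(ND\,n^{-\epsilon}+n^{\delta}(N+nD)\big)\tag{5}$$

*operations. The implied constant depends only on $\ell$ and $\delta$.*

**Proof.** The proof is given in the Appendix.

We combine this with the theorem of Baur and Strassen [2]: if a polynomial can be computed in $L$ operations, then all its first partial derivatives can be computed in $O(L)$ operations.

**Corollary 3.** *For fixed $\ell$ and $\delta$, a bound of the form (5) also holds for the following tasks:*

(a) *multiplying a matrix $A$ with at most $n$ rows, at most $n$ columns and $N$ nonzero elements by a dense matrix $Y$ with $D$ columns;*

(b) *evaluating a polynomial of degree at most $\ell$, with $N$ terms in $n$ variables, at $D$ points.*

**Proof.** (a) Let $V$ be a matrix of indeterminates. Theorem 2 with two factors computes $\sum_{i,j}A_{ij}\sum_sV[i,s]Y[j,s]$. The derivatives with respect to $V$ are the entries of $AY$.

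(b) Make the polynomial homogeneous of degree $\ell$ by adding a variable equal to 1. Take each $X^j$ to be the matrix whose columns are the points, and multiply column $s$ of $X^1$ by an indeterminate $w_s$. Summing (4) over the terms, with their coefficients, gives a polynomial whose derivative with respect to $w_s$ is the value at point $s$. □

**Proof of Theorem 1.** We may assume $\delta\le1$. Put $\eta=\delta/6$. Choose $\epsilon\in(0,\eta]$ so that Theorem 2 for $\ell\le3$ and Corollary 3(a) hold with $\eta$ in place of $\delta$.

(i) Since $B$ is symmetric, we may assume $N_{\mathcal I}\ge N_{\mathcal J}$. Let $M=\max\{m,n\}$, so that $n\le M\le n^2$. Take one tuple $(\alpha,\beta,i)$ for each nonzero element $[A_i]_{\alpha\beta}$ with $i\in\mathcal I$. Take one column $s=(\alpha',\beta',j)$ for each nonzero element $[A_j]_{\alpha'\beta'}$ with $j\in\mathcal J$. With indeterminates $V_{ij}$, set

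$$X^1[\alpha,s]=T_{\alpha\alpha'},\qquad X^2[\beta,s]=U_{\beta\beta'},\qquad X^3[i,s]=[A_j]_{\alpha'\beta'}V_{ij},$$

and pad these matrices to $M$ rows. By (2),

$$\sum_{(\alpha,\beta,i)}[A_i]_{\alpha\beta}\,\Phi(\alpha,\beta,i)=\sum_{i\in\mathcal I,\,j\in\mathcal J}V_{ij}B_{ij}.$$

Theorem 2 and differentiation with respect to $V$ give the block in

$$O\big(N_{\mathcal I}N_{\mathcal J}M^{-\epsilon}+M^\eta N_{\mathcal I}+M^{1+\eta}N_{\mathcal J}\big)$$

operations. The middle term is at most $n^\delta S$. If $N_{\mathcal J}\le M^{1+2\eta}$, the last term is at most $M^{2+3\eta}\le n^\delta S$. Otherwise $N_{\mathcal I}>M^{1+2\eta}$, and the last term is at most $N_{\mathcal I}N_{\mathcal J}M^{-\eta}$.

(ii) Give row $i$ a type 1, 2 or 3, according to a term that attains the minimum in (3). Divide the rows of types 1 and 3 into classes. The rows of a class have the same type and satisfy $F\le F_i<2F$ for one power $F$ of two. There are $O(\log n)$ classes. For a class $\mathcal I$, let $\mathcal J=\{j:j\ge\min\mathcal I\}$. Then $N_{\mathcal J}<2F$.

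*Type 1.* Compute each $G_i=TA_iU$ in $O(n^{2.81})$ operations by Strassen's algorithm [17]. The numbers $G_i\bullet A_j$ $(i\in\mathcal I,\ j\in\mathcal J)$ are the entries of the product of a sparse $|\mathcal J|\times n^2$ matrix and a dense $n^2\times|\mathcal I|$ matrix. By Corollary 3(a), with $n^2$ in place of $n$, the class costs

$$O\big(|\mathcal I|\,(n^{2.81}+Fn^{-2\epsilon}+n^{2+2\eta})+n^{2\eta}F\big)=O\Big(n^{-\epsilon}\sum_{i\in\mathcal I}d_{1i}+n^\delta S\Big).$$

*Type 2.* Compute $A_iU$ by Corollary 3(a), and the at most $F_i$ required entries of $T(A_iU)$ by Theorem 2. The row costs $O(F_in^{1-\epsilon}+n^\eta(F_i+n^2))$. If $F_i\ge n^{1+2\eta}$, this is $O(n^{-\epsilon}d_{2i})$. Otherwise it is $O(n^{2+2\eta})$. The inequality $d_{2i}\le d_{3i}$ forces $f_i>n/2$, so at most $2n^{2\eta}$ rows of type 2 have $F_i<n^{1+2\eta}$. Together they cost $O(n^{2+4\eta})=O(n^\delta S)$.

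*Type 3.* Here $N_{\mathcal I}N_{\mathcal J}\le2\sum_{i\in\mathcal I}f_iF_i\le\sum_{i\in\mathcal I}d_{3i}$, and we apply (i).

The total is $O(d_*n^{-\epsilon}+n^\delta S\log n)$. Running the argument with $\delta/2$ removes the logarithm.

(iii) Form $A=\sum_jv_jA_j$, which has at most $N$ nonzero elements. Then $(Bv)_i=TAU\bullet A_i$. Compute $AU$ by Corollary 3(a), and the at most $N$ required entries of $T(AU)$ by Theorem 2. □

## 4. Operation counts for some examples

### 4.1. Uniformly sparse constraints

Let $m=n$ and $f_i=\Theta(n^\theta)$ for a fixed $\theta\in(0,1/2)$. Then $S=\Theta(n^2)$ and $d_*=\Theta(n^{2+2\theta})$. Faster dense multiplication cannot make $\mathcal F_1$ competitive, because the matrices $TA_iU$ have $n^3$ entries in all.

One row of $B$ needs $O(n^{1+\theta})$ entries of a product with inner dimension $O(n^\theta)$. Direct evaluation of these costs $O(n^{1+2\theta})$. A thin-product bound $n^{2-\sigma}$ therefore helps only if $\theta>(1-\sigma)/2$.

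Theorem 1 gives $O(n^{2+2\theta-\epsilon})$ operations, with $\epsilon=\epsilon(\theta)>0$, for every $\theta$ in the range.

### 4.2. Constraints on the diagonal

Add the $n$ constraints $X_{jj}=1$ to the preceding example. The block of $B$ that couples the two families consists of the diagonals of the matrices $TA_iU$. Formula $\mathcal F_3$ computes it in $\Theta(n^{2+\theta})$ operations, and Theorem 1(i) reduces this to $O(n^{2+\theta-\epsilon})$.

This block is one sparse bilinear map evaluated at $n$ pairs of columns of $T$ and $U$. No vector is shared between two evaluations, which is why we use three factors in (4).

### 4.3. Maximum clique problems

In the relaxation used in [4], one constraint matrix has $n$ nonzero elements and the others have two. Hence $N=O(m+n)$ and $d_*=O(S)$. The classical cost is already linear in the size of the input and output, and Theorem 1 gives no improvement.

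## 5. Concluding remarks

(A) The method is not proposed for implementation. We have not optimized $\epsilon$, and we make no claim about rounding errors. The best possible exponent in Example 4.1 remains open.

(B) Theorem 1 concerns the exact matrix $B$ for arbitrary $T$ and $U$. We do not claim to improve the total running time of solvers that approximate $B$ or update it between iterations.

(C) Part (iii) of Theorem 1 applies to the iterative methods discussed in [4, Remark (C)], which use $B$ only through products $Bv$. If $N\ge n^{1+\delta}$, such a product costs polynomially less than the usual $O(Nn)$ operations.

(D) For $\ell=2$, the tables built in the Appendix do not depend on the list of tuples. Thus $n$ vectors in $\mathbb R^D$ can be preprocessed in $O(n^{1+\delta}D)$ operations so that any one of their inner products takes $O(Dn^{-\epsilon}+n^\delta)$ operations and table look-ups.

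## Appendix. Proof of Theorem 2

We use two further known results.

- (Lotti and Romani [11].) For every $\zeta>0$ there is an integer $\lambda\ge1$ such that a $K\times K$ matrix can be multiplied by a $K\times K^\lambda$ matrix in $O(K^{\lambda+1+\zeta})$ operations.
- (Schwartz [16].) A nonzero real polynomial of total degree at most $L$ in $I$ variables vanishes on at most a fraction $L/P$ of the grid $\{0,\dots,P-1\}^I$.

Fix $\ell\ge2$. Let $\mathfrak S$ be the group of permutations of $[\ell]$, and put $g=\ell!$ and $G=\mathfrak S^k$. Let $\Omega$ be a finite alphabet. A *point* is an $\ell\times k$ array $p$ of letters from $\Omega$; we call its columns *positions*. For $W=(W_1,\dots,W_k)\in G$ and $j\in[\ell]$, define the word

$$p(W,j)=\big(p[W_1(j),1],\ \dots,\ p[W_k(j),k]\big)\in\Omega^k .$$

A *twisted sum of width $D$* is given by tables $x^j_{W,s}:\Omega^k\to\mathbb R$, and its value at $p$ is

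$$\Theta(p)=\sum_{s=1}^D\ \sum_{W\in G}\ \prod_{j=1}^\ell x^j_{W,s}\big(p(W,j)\big).\tag{A.1}$$

The smallest case, $\ell=2$ and $k=D=1$, shows why such sums are useful:

$$x(a)y(a')+x'(a')y'(a)=\big(x(a)+x'(a')\big)\big(y(a')+y'(a)\big)-x(a)y'(a)-x'(a')y(a').$$

Each of the last two products depends on a single letter and can be tabulated in advance. This device goes back to Winograd [18] and to Pan's trilinear aggregation [15].

Lemma A.1 converts (4) into twisted sums with little overhead. It uses the random self-reducibility of polynomials, as in Beaver and Feigenbaum [3], and a standard hashing estimate. Lemma A.2 provides a low-rank matrix whose off-diagonal entries join only nearly complementary sets. It is a variant of the matrices of Golovnev and Haviv [5] for generalized Kneser graphs. Lemma A.3 uses this matrix to evaluate twisted sums with a saving that is exponential in $k$.

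**Lemma A.1.** *Let $0<\xi<1$ and $q_0$ be given. There are integers $b\ge1$, $q\ge q_0$ and $1\le\Delta\le q^\xi$, and an alphabet $\Omega$ with $q\le|\Omega|\le q^{1+\xi}$, such that the following holds.*

*Let $k$ be a multiple of $b$, and let $X^1,\dots,X^\ell$ have $q^k$ rows and $\Delta^kD$ columns. Then*

$$\Phi(u)=\sum_\iota c_\iota\,\Theta_\iota\big(p_\iota(u)\big)\qquad\text{for all }u,$$

*with at most $(e^\xi\Delta/g)^k$ twisted sums $\Theta_\iota$ of width $D$. The rational numbers $c_\iota$ and the points $p_\iota(u)$ do not depend on the $X^j$. Each table of each $\Theta_\iota$ can be computed in $O(k|\Omega|^k)$ operations, with a constant independent of $k$ and $D$.*

**Proof.** Put $J=\lceil(2g+2)/\xi\rceil$, $I=4J$ and $r=\lceil\ell^2I/\xi\rceil$. For a large integer $b$, put

$$h=b^J,\qquad q=h^r,\qquad L=\ell rbh,\qquad H=2\ell JIb^2,$$

and choose a prime $P$ with $2L\le P\le4L$. In this proof $o(1)$ refers to $b\to\infty$, with $\ell$ and $\xi$ fixed.

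*Step 1: interpolation nodes.* For $t\in\{0,\dots,P-1\}^I$ and a residue $a$ modulo $P$, let $Z_a(t)$ count the vectors $z\in\{0,\dots,b-1\}^I$ with $\sum_it_iz_i\equiv a$. For uniformly random $t$, two distinct vectors give the same residue with probability $1/P$. Hence

$$\mathbb E\sum_a\big(Z_a(t)-b^I/P\big)^2=b^I(1-1/P).$$

Call $t$ *good* if $\sum_a(Z_a(t)-b^I/P)^2\le3b^I$. By Markov's inequality, at least two thirds of all $t$ are good. Since $b^I=h^4$ and $P=o(h^2)$, every good $t$ satisfies

$$\max_aZ_a(t)\le b^I/P+\sqrt{3b^I}=(1+o(1))\,b^I/P.\tag{A.2}$$

As $L/P\le1/2$, no nonzero polynomial of degree at most $L$ vanishes at all good $t$. There are therefore rational numbers $c(t)$ such that

$$\psi(0)=\sum_{t\text{ good}}c(t)\,\psi(t)\qquad\text{whenever }\deg\psi\le L.\tag{A.3}$$

*Step 2: moving the arguments.* Identify a row index with a sequence of $k$ vectors in $\{0,\dots,h-1\}^r$. Each column of each $X^j$ then extends uniquely to a polynomial on $(\mathbb R^r)^k$ of degree less than $h$ in each variable.

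Let $u$ be a tuple and let $\nu\in[k]$. Expand the $\nu$th vectors of $u_1,\dots,u_\ell$ coordinatewise in base $b$. This gives $\ell J$ digit vectors in $\{0,\dots,b-1\}^r$, which we take as the rows of a matrix $Y_\nu(u)$. There is a fixed $\ell\times\ell J$ integer matrix $M_0$ such that row $j$ of $M_0Y_\nu(u)$ is the $\nu$th vector of $u_j$.

A *seed* is a sequence $z=(z_1,\dots,z_I)$ of $\ell\times\ell J$ matrices with entries in $\{0,\dots,b-1\}$. Let $\Delta$ be the number of seeds. Then $\Delta=h^{\ell^2I}\le q^\xi$. Define

$$M(z,t)=M_0+\sum_{i=1}^It_iz_i .$$

For $t$ in the grid, the entries of $M(z,t)Y_\nu(u)$ are integers in $[0,PH)$.

Index the columns by pairs $(\mathbf z,s)$, where $\mathbf z=(z^1,\dots,z^k)$ is a sequence of seeds and $s\in[D]$. Write $X^j_{\mathbf z,s}$ for the corresponding polynomial. Divide $[k]$ into $k/b$ groups of $b$ positions, and give each group its own parameter vector. Let $\mathbf t$ be the list of these vectors, and let $t^\nu$ be the vector of the group containing $\nu$. Set

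$$\Psi_{\mathbf t}(u)=\sum_{\mathbf z,s}\ \prod_{j=1}^\ell X^j_{\mathbf z,s}\Big(\big(\text{row }j\text{ of }M(z^\nu,t^\nu)Y_\nu(u)\big)_{\nu\in[k]}\Big).\tag{A.4}$$

This polynomial has degree at most $\ell rbh=L$ in each parameter vector, and $\Psi_{\mathbf 0}=\Phi$. Apply (A.3) to each group. It expresses $\Phi$ as a fixed rational combination of at most $P^{Ik/b}$ functions $\Psi_{\mathbf t}$, in which every parameter vector is good.

*Step 3: bundles of seeds.* Fix a good $t$. A *bundle* consists of an $\ell\times\ell J$ matrix $\bar M$ of residues modulo $P$ and a partial map $w\mapsto z_w$ from $\mathfrak S$ to the seeds, such that

$$\text{row }j\text{ of }M(z_w,t)\ \equiv\ \text{row }w(j)\text{ of }\bar M\pmod P\qquad(j\in[\ell]).\tag{A.5}$$

We claim that at most $(1+o(1))\Delta/g$ bundles suffice to contain every seed exactly once.

Applying (A.2) to each entry shows that any residue matrix equals $M(z,t)\bmod P$ for at most $\mu=(1+o(1))\Delta/P^{\ell^2J}$ seeds $z$. Under permutation of their rows, the residue matrices form

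$$\binom{P^{\ell J}+\ell-1}{\ell}=(1+o(1))\,P^{\ell^2J}/g$$

orbits. For each orbit, choose a representative $\bar M$ and open $\lfloor\mu\rfloor$ bundles with this matrix. For each matrix in the orbit, choose one $w$ that produces it from $\bar M$. Assign its seeds to this $w$ in distinct bundles. This proves the claim.

*Step 4: letters.* Let $\Omega$ consist of all $\omega=(a,(a_w)_{w\in\mathfrak S})$ with $a\in\{0,\dots,P-1\}^r$ and $a_w\in\{0,\dots,H-1\}^r$. Put $\operatorname{dec}_w(\omega)=a+Pa_w$. For large $b$,

$$h\le PH^g\le h\,b^{2g+2}\le h^{1+\xi},$$

so $q\le|\Omega|=(PH^g)^r\le q^{1+\xi}$.

Fix $\mathbf t$ and choose, at every position $\nu$, one of the bundles for $t^\nu$. Denote it by $(\bar M^\nu,(z^\nu_w))$. We define a point $p(u)$ by specifying its letter $(a,(a_w))$ in row $i$ at position $\nu$:

- $a$ is row $i$ of $\bar M^\nu Y_\nu(u)$, reduced modulo $P$;
- $a_w$ is the coordinatewise quotient by $P$ of row $w^{-1}(i)$ of $M(z^\nu_w,t^\nu)Y_\nu(u)$, and $a_w=0$ if $z_w^\nu$ is undefined.

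By (A.5), whenever $z^\nu_w$ is defined,

$$\text{row }j\text{ of }M(z^\nu_w,t^\nu)Y_\nu(u)=\operatorname{dec}_w\big(p(u)[w(j),\nu]\big).\tag{A.6}$$

For $W\in G$, put $\mathbf z(W)=(z^1_{W_1},\dots,z^k_{W_k})$ and

$$x^j_{W,s}(\omega_1,\dots,\omega_k)=X^j_{\mathbf z(W),s}\big(\operatorname{dec}_{W_1}(\omega_1),\dots,\operatorname{dec}_{W_k}(\omega_k)\big).$$

If one of these seeds is undefined, take the zero table.

By (A.6), the value of the resulting twisted sum at $p(u)$ is the part of (A.4) whose seeds lie in the chosen bundles. Summing over all choices of bundles gives $\Psi_{\mathbf t}(u)$. The total number of twisted sums is at most

$$\big(P^{I/b}(1+o(1))\Delta/g\big)^k .$$

Since $P^{I/b}\to1$, we can fix $b$ so large that this is at most $(e^\xi\Delta/g)^k$ and $q\ge q_0$.

Finally, each nonzero table is obtained from one column by applying a Kronecker product of $k$ rational matrices of size $|\Omega|\times q$. Applying the factors one at a time takes $O(kq|\Omega|^k)$ operations, and $q$ is now a constant. □

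For the next lemma, let $0<\rho<1$, and partition $[k]$ into $Q$ blocks $\Gamma_1,\dots,\Gamma_Q$ of equal size. Call $\chi\subseteq\Gamma_a$ *skew* if

$$\Big|\,|\chi|-\frac{k}{2Q}\Big|\ge\frac{\rho k}{2Q}.$$

Let $\phi$ be the fraction of the subsets of a block that are skew. Hoeffding's inequality gives

$$0<\phi\le2\exp\big(-\rho^2k/(2Q)\big).\tag{A.7}$$

For a vector $v$ indexed by the subsets of $[k]$, let $C_av$ be the list of the $\phi2^k$ numbers

$$\sum_{\sigma\subseteq\Gamma_a}(-1)^{|\chi\cap\sigma|}\,v_{\sigma\cup\sigma'}\qquad(\chi\subseteq\Gamma_a\text{ skew},\ \ \sigma'\subseteq[k]\setminus\Gamma_a).$$

**Lemma A.2.** *There is a rational-valued function $\pi$ on the subsets of $[k]$ with the following properties.*

(a) *$\pi(\emptyset)=1$, and $\pi(\sigma)=0$ whenever $0<|\sigma|\le(1-\rho)k$.*

(b) *The matrix $\Pi$ with entries $\Pi_{\sigma\sigma'}=\pi(\sigma\triangle\sigma')$ can be written as $\sum_{a=1}^QC_a^TE_aC_a$, where each $E_a$ can be applied to a vector in $O(k\phi2^k)$ operations.*

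**Proof.** Let $d=\lfloor(1-\rho)k/2\rfloor$, and define

$$\pi(\sigma)=\frac{1+(-1)^{|\sigma|}}2\ \prod_{i=1}^d\Big(1-\frac{|\sigma|}{2i}\Big).$$

The first factor vanishes when $|\sigma|$ is odd, and the product vanishes when $|\sigma|\in\{2,4,\dots,2d\}$. This proves (a).

Let $\psi_\chi(\sigma)=(-1)^{|\chi\cap\sigma|}$ for $\chi\subseteq[k]$. The product above has degree at most $d$ in the indicator vector of $\sigma$. It is therefore a combination of the $\psi_\chi$ with $|\chi|\le d$. Multiplication by $(-1)^{|\sigma|}$ replaces $\chi$ by its complement. Hence

$$\pi=\sum_\chi\hat\pi_\chi\psi_\chi,\qquad\Pi=\sum_\chi\hat\pi_\chi\,\psi_\chi\psi_\chi^T,$$

where $\hat\pi_\chi=0$ unless $\big||\chi|-k/2\big|\ge\rho k/2$. By averaging, each such $\chi$ has a skew intersection with at least one block. Assign it to one such block.

Let $H_a$ be the Walsh–Hadamard transform in the index $\sigma'$ of $C_av$. The rows of $H_aC_a$ are exactly the vectors $\psi_\chi^T$ for which $\chi\cap\Gamma_a$ is skew. Let $\Lambda_a$ be diagonal, with entry $\hat\pi_\chi$ if $\chi$ is assigned to $\Gamma_a$ and zero otherwise. Then $E_a=H_a^T\Lambda_aH_a$ gives the stated decomposition. The fast Walsh–Hadamard transform gives the operation count. □

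**Lemma A.3.** *Suppose that Theorem 2 holds for $\ell-1$ factors, and let $0<\gamma<1$. There are $c\in(0,1/2)$ and integers $Q$ and $q_0$ with the following property.*

*Let $|\Omega|\ge q_0$, let $k$ be a multiple of $Q$, and put $R=|\Omega|^k$. Given its tables, a twisted sum of width $D\ge R^\gamma$ can be evaluated at any $N$ points in*

$$O\big(D\,(Ng^ke^{-ck}+R^{1+\gamma})\big)\tag{A.8}$$

*operations.*

**Proof.** Put

$$\rho=\gamma/4,\qquad Q=\lceil4\ell/\gamma\rceil,\qquad c=\rho^2/(4Q),\qquad\zeta=c/\ln g<1 .$$

By (A.7), $\phi\le2e^{-2ck}$. Let $\lambda$ correspond to $\zeta$ in the theorem of Lotti and Romani. Let $\epsilon_1\in(0,\gamma/4]$ be an exponent for which Theorem 2 holds with $\ell-1$ factors and $\delta=\rho$. Choose $q_0$ so that

$$q_0^{\epsilon_1}\ge2^\ell g^{\lambda+3}.\tag{A.9}$$

For $1\le j<\ell$, let $\tau_j$ be the transposition of $j$ and $j+1$. For $\sigma\subseteq[k]$, let $W\tau_j^\sigma$ arise from $W$ by replacing $W_\nu$ with $W_\nu\circ\tau_j$ for every $\nu\in\sigma$. Define operators on $\mathbb R^G$ by

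$$(\Pi_jv)_W=\sum_\sigma\pi(\sigma)\,v_{W\tau_j^\sigma}.$$

For a point $p$ and $s\in[D]$, let $\mathbf x^j\in\mathbb R^G$ have the entries $x^j_{W,s}(p(W,j))$. Put

$$v^1=\mathbf x^1,\qquad v^{j+1}=\operatorname{diag}(\mathbf x^{j+1})\,\Pi_jv^j,\qquad\tilde\Theta(p)=\sum_s\sum_Wv^\ell_W .$$

We compute $\tilde\Theta-\Theta$ and $\tilde\Theta$ separately.

*Step 1: the difference has one factor fewer.* Expanding the recursion gives

$$\tilde\Theta(p)=\sum_{\sigma_1,\dots,\sigma_{\ell-1}}\ \sum_{W^\ell\in G}\pi(\sigma_1)\cdots\pi(\sigma_{\ell-1})\ \sum_{s=1}^D\prod_{j=1}^\ell x^j_{W^j,s}\big(p(W^j,j)\big),$$

where $W^j=W^{j+1}\tau_j^{\sigma_j}$. The terms in which all $\sigma_j$ are empty add up to $\Theta(p)$.

Consider any other choice of $(\sigma_1,\dots,\sigma_{\ell-1},W^\ell)$ with a nonzero coefficient. By Lemma A.2(a), some $j$ has $|\sigma_j|>(1-\rho)k$. For $\nu\in\sigma_j$ we have $W^j_\nu(j)=W_\nu^{j+1}(j+1)$, so factors $j$ and $j+1$ read the same entry of $p$ at position $\nu$. Together they read at most $(1+\rho)k$ fixed entries of $p$.

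Tabulate the product of these two factors as a matrix with at most $n'=\lceil R^{1+\rho}\rceil$ rows and $D$ columns. The sum over $s$ is now an instance of (4) with $\ell-1$ factors. By hypothesis, and since $D\ge R^\gamma$, its values at all $N$ points cost

$$O\big(ND\,(n')^{-\epsilon_1}+(n')^\rho(N+n'D)\big)=O\big(D\,(NR^{-\epsilon_1}+R^{1+3\gamma/4})\big).$$

This also covers forming the table and adding the results. There are at most $(2^\ell g)^k$ choices, which is at most $R^{\epsilon_1}$ by (A.9). Hence $\tilde\Theta-\Theta$ costs $O(D(N+R^{1+\gamma}))$. This is within (A.8), because $ge^{-c}\ge1$.

*Step 2: a recursion on short vectors.* Fix $s$. For each $j$, every $W\in G$ is uniquely $W^0\tau_j^\sigma$ with all components of $W^0$ even permutations. In these coordinates, $\Pi_j$ is a direct sum of copies of $\Pi$. Lemma A.2 gives

$$\Pi_j=\sum_{a=1}^QC_{ja}^TE_{ja}C_{ja}.$$

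Here $C_{ja}$ has $\phi g^k$ rows, and applying $E_{ja}$ costs $O(k\phi g^k)=O(g^ke^{-ck})$. The vectors $y^j_a=E_{ja}C_{ja}v^j$ satisfy

$$
\begin{aligned}
y^1_a&=E_{1a}\,\big[C_{1a}\mathbf x^1\big],\\
y^j_{a'}&=E_{ja'}\sum_a\big[C_{ja'}\operatorname{diag}(\mathbf x^j)\,C_{j-1,a}^T\big]\,y^{j-1}_a\qquad(1<j<\ell),\\
\sum_Wv^\ell_W&=\sum_a\big[C_{\ell-1,a}\mathbf x^\ell\big]^Ty_a^{\ell-1}.
\end{aligned}\tag{A.10}
$$

We run this recursion for all $N$ points together. It remains to handle the bracketed quantities without forming the long vectors $\mathbf x^j$ for each point.

*Step 3: the bracketed quantities are local.* For $a,a'\in[Q]$, a *patch* is a subset $\mathcal U$ of $G$ obtained by fixing $W_\nu$ for all $\nu\notin\Gamma_a\cup\Gamma_{a'}$.

The sets $\{W\tau_j^\sigma:\sigma\subseteq\Gamma_a\}$ partition $G$. Each row of $C_{ja}$ is supported on one of them, and each of them carries $\phi2^{k/Q}$ rows. A patch is a union of such sets, for every $j$ and for both $a$ and $a'$. Consequently the bracketed matrix in (A.10) is block diagonal. It has one block for each patch $\mathcal U$, of order $K=\phi|\mathcal U|\le g^k$. The bracketed vectors split over patches in the same way, with $a'=a$.

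The restriction of $\mathbf x^j$ to $\mathcal U$ depends only on the following entries of $p$:

- all $\ell$ entries at each position in $\Gamma_a\cup\Gamma_{a'}$;
- one fixed entry at every other position.

Call these entries the *key* of $p$ for $(j,\mathcal U)$. There are at most $R^{1+2\ell/Q}\le R^{1+\gamma/2}$ keys. For every $(j,a,a',\mathcal U)$ and every key, tabulate the corresponding block or piece of a vector, in $O(g^{3k})$ operations. The bracketed vectors can then be read from these tables.

To apply the blocks, fix $(j,a,a',\mathcal U)$ and group the $N$ points by key. Within a group, the same $K\times K$ matrix multiplies one vector for each point. Process these vectors in batches of $K^\lambda$, using the theorem of Lotti and Romani. Full batches cost $O(K^{1+\zeta})$ per point. Each key has at most one incomplete batch, which costs $O(g^{(\lambda+2)k})$.

For fixed $(j,a,a')$, the cost per point of the full batches is of order

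$$\sum_{\mathcal U}K^{1+\zeta}\le\phi g^k\,g^{\zeta k}\le2g^ke^{-ck}.$$

There are $O(1)$ triples $(j,a,a')$, and at most $g^k$ patches for each. By (A.9), the tables and incomplete batches therefore cost

$$O\big(g^{(\lambda+3)k}R^{1+\gamma/2}\big)=O(R^{1+\gamma}).$$

Thus each $s$ costs $O(Ng^ke^{-ck}+R^{1+\gamma})$. Summing over $s$ and subtracting the result of Step 1 proves (A.8). □

**Proof of Theorem 2.** We use induction on $\ell$. For $\ell=1$, the values of $\Phi$ are row sums, and $O(nD)$ operations suffice.

Let $\ell\ge2$. We may assume $\delta<1$. Put $\gamma=\delta/4$, and take $c$, $Q$ and $q_0$ from Lemma A.3. Increase $q_0$, if necessary, so that $q_0^\gamma\ge e^2$. Now apply Lemma A.1 with this $q_0$ and $\xi=\min\{c/2,\gamma\}$. This order of choices is possible because $c$ does not depend on the alphabet. The resulting $b$, $q$, $\Delta$ and $\Omega$ depend only on $\ell$ and $\delta$.

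If $D\le n^\delta$, direct evaluation costs $O(n^\delta N)$, which is within (5). Assume therefore that $D>n^\delta$.

Let $k$ be the least positive multiple of $bQ$ with $q^k\ge n$. Then $q^k=O(n)$. Pad the matrices with zeros to $q^k$ rows, and put

$$R=|\Omega|^k\le q^{(1+\gamma)k},\qquad D'=\lceil R^\gamma\rceil .$$

Divide the columns into groups of size $\Delta^kD'=O(n^{3\gamma})$. After the last group is padded with zeros, there are still $O(D)$ columns.

By Lemma A.1, each group gives at most $(e^\xi\Delta/g)^k$ twisted sums of width $D'$. We build the tables of each sum, evaluate it at the $N$ required points by Lemma A.3, and accumulate the results. One twisted sum costs

$$O\big(D'\,(kg^kR+Ng^ke^{-ck}+R^{1+\gamma})\big).$$

Multiplying by the number of sums and dividing by $\Delta^kD'$ gives a cost per column of

$$O\big(Ne^{-ck/2}+ke^kR^{1+\gamma}\big).$$

We have $ke^k\le e^{2k}\le q^{\gamma k}$ and $R^{1+\gamma}\le q^{(1+3\gamma)k}$, so the second term is $O(n^{1+\delta})$. With $\epsilon=c/(2\ln q)$, the first term equals $Nq^{-\epsilon k}\le Nn^{-\epsilon}$. Summing over the $O(D)$ columns proves (5). □
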